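# Optimal Tracking Errors of Strictly Distributed Load Allocation in Radial DC Microgrids

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how accurately the optimal line flows of a radial DC microgrid with quadratic cost can be tracked from noisy observations when information travels one hop per sample. Xie et al. bounded the error of a gradient algorithm, whose lag is governed by the condition number $\kappa$. We replace $\kappa$ by a locality radius, which is at most $\lceil\sqrt{\kappa/2}\rceil$ and can be exponentially smaller. We also prove lower bounds for all strictly distributed algorithms on each individual network. If the variation bound is imposed on the optimal flows, our first algorithm is minimax optimal up to an absolute constant, and it attains the exact constant in the limit of slow variation. If the bound is imposed on the loads, a multiscale algorithm is optimal up to a logarithm for bounded disturbances, and up to the square root of a logarithm for weakly dependent ones. For nondegenerate i.i.d. Gaussian disturbances, it is optimal on every line up to an absolute constant. Both algorithms are designed offline from known network data and known disturbance bounds or statistics. They send on average at most three scalars per line, direction and sample, provided that the covariances are diagonal in the i.i.d. case.**

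***Index Terms*—DC microgrids, optimal load distribution, distributed algorithms, minimax tracking error, weak dependence.**

## I. INTRODUCTION

DC microgrids (MGs) that supply electric vehicles must redistribute volatile loads among their feeders. Optimal load tracking and allocation (OLTA) balances feeder currents against line losses, using communication between neighbors only [1], [2]. The optimal flows move with the loads, and they must be inferred from noisy measurements.

Xie, Nazari, Wang, Yin and Chen [1] analyzed a gradient algorithm for this problem with a constant step size $\mu$. Building on [3], their Theorems 4.1 and 4.2 bound the steady-state error, for bounded and for weakly dependent disturbances respectively, by

$$\frac1c\Big(\sigma+\frac{b\bar\delta}{\mu}\Big)\qquad\text{and}\qquad C_c\Big(C_d\sqrt\mu+\frac{bC_\delta}{\sqrt\mu}\Big).\tag{1}$$

Here $\sigma,C_d$ measure the noise, $\bar\delta,C_\delta$ measure the load variation, and $b$ is the gain from loads to optimal flows. The constant $c$ is the contraction rate per unit step, and $C_c$ depends on $c$. Stability forces $1/(c\mu)\ge\kappa/2$, where $\kappa$ is the condition number of the Hessian. For i.i.d. disturbances, [1] also optimizes $\mu$. These results describe one algorithm, and they leave open which errors are unavoidable.

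Later work treats Markovian targets [4], general strongly convex objectives [5] and momentum methods [6]. Khodadadian [7] allows correlated noise and gives minimax lower bounds for scalar Gaussian models. The closest work on conditioning is that of Madden, Becker and Dall'Anese [8]. Without noise, they reduce the lag to $O(\sqrt\kappa)$ and show that first-order methods cannot improve this order on a worst-case problem. Decay estimates for inverse matrices [9] and locality bounds for network optimization [10], [11] are also expressed through spectral quantities. We know of no earlier result that determines the best tracking error of a given network.

For radial networks with quadratic cost and known design data, this paper makes four contributions.

1) When the variation of the optimal flows is bounded, we determine the minimax error of every network up to an absolute constant, and with the exact constant for slow variation. Under the assumptions of [1], the lag $\kappa$ is replaced by a locality radius $\tau$.
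2) When the variation of the loads is bounded, as in [1], we determine the minimax error of every network up to logarithmic factors.
3) For nondegenerate i.i.d. Gaussian disturbances, we determine the least error on every line up to an absolute constant.
4) We give networks with $n$ feeders and degree at most four on which $\tau=O(\log n)$, while $\kappa$ and the diameter both have order $\sqrt n$.

Several tools are borrowed. Holding the data fixed during a period comes from [8]. The local filters are related to restricted Schwarz methods [12], [13] and sparse approximate inverses [14]. They use the standard covering of a tree by layers [15] and tree quasi-separable multiplication [16]. The lower bounds follow the optimal recovery approach [17].

Section II formulates the problem, and Section III constructs the algorithms. Section IV states the main results, Section V compares methods on a family of networks, and Section VI concludes. Proofs are given in the Appendix.

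*Notation:* We write $|v|$ for the Euclidean norm, $\|A\|$ for the spectral norm of a matrix, and $\|v\|=(\mathbb E|v|^2)^{1/2}$ for a random vector. The symbols $A_e$ and $A_{\mathcal P}$ denote a row and a set of rows of $A$. Also, $a_+=\max\{a,0\}$.

## II. PROBLEM FORMULATION

### A. Network Model

The line flows $x$, feeder currents $u$ and loads $\ell$ satisfy $u=Mx+\ell$. The cost is $\frac12(x^\top Rx+u^\top Qu)$.

*Assumption 2.1:* The network is a tree with $n\ge2$ feeders and incidence matrix $M\in\mathbb R^{n\times(n-1)}$. The matrices $R,Q$ are diagonal and positive definite.

This assumption is in force throughout. Put $G=R+M^\top QM$ and $H=G^{-1}M^\top Q$. As in [1], the optimal flows and the observations are

$$x^*(k)=-H\ell(k),\qquad y(k)=Gx^*(k)+d(k).$$

Let $m$ and $L$ be the least and largest eigenvalues of $G$, and let $\kappa=L/m$. The matrix $H$ has full row rank. Its largest and least singular values are denoted by $b$ and $b_0>0$.

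### B. Noise and Load Variations

Let $\phi,\omega$ be concave nondecreasing functions on $[0,\infty)$ that vanish at zero, with $\omega$ unbounded. We consider all random scenarios that satisfy

$$\Big\|\sum_{i=k}^{k+h-1}d(i)\Big\|\le\phi(h),\qquad\|\theta(k+h)-\theta(k)\|\le\omega(h)\tag{2}$$

for $k\ge0$ and $h\ge1$. No independence is required. There are two choices of $\theta$.

- In the *load class*, $\theta=\ell$ and we set $K=-H$.
- In the *flow class*, $\theta=x^*$ and we set $K=I$.

In both cases $x^*=K\theta$ and $y=W\theta+d$, where $W=GK$. The flow class expresses the minimizer drift condition used in [5], [8]. The three disturbance models of [1] are as follows.

*Assumption 2.2 (bounded):* The load class applies with $\phi(h)=\sigma h$ and $\omega(h)=\bar\delta h$.

*Assumption 2.3 (weakly dependent):* The load class applies with $\phi(h)=C_d\sqrt h$ and $\omega(h)=C_\delta\sqrt h$.

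*Assumption 2.4 (i.i.d.):* The sequences $d(k)$ and $\delta(k)=\ell(k)-\ell(k-1)$ are i.i.d. and independent of each other. Their means are $0$ and $\eta$, and their covariances are $P_d$ and $P$.

### C. Strictly Distributed Algorithms

Two lines are adjacent if they share a feeder. Let $\rho(e,f)$ be the resulting distance between lines, and let $D$ be its maximum. An algorithm is *strictly distributed* if $x_e(k)$ is a measurable function of

$$\{y_f(s):0\le s<k-\rho(e,f)\}$$

and of an independent random seed. Nonlinear updates, unlimited memory and arbitrarily long messages are allowed. The algorithm of [1],

$$x(k+1)=x(k)+\mu\big(y(k)-Gx(k)\big),\tag{3}$$

is an example.

The *risk* of an algorithm is $\limsup_k\sup\|x(k)-x^*(k)\|$, where the supremum runs over the scenarios of the class with $\theta(0)=0$. Let $\mathcal R_\ell(\phi,\omega)$ and $\mathcal R_x(\phi,\omega)$ be the infima of the risk over strictly distributed algorithms, in the load and flow classes respectively. Any flow trajectory is produced by the loads $\ell=-H^+x^*$, where $H^+$ is the pseudoinverse. Hence

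$$\mathcal R_x(\phi,b_0\omega)\le\mathcal R_\ell(\phi,\omega)\le\mathcal R_x(\phi,b\omega).\tag{4}$$

## III. LOCALITY AND DISTRIBUTED ALGORITHMS

### A. The Locality Radius

Let $\mathcal A_t$ be the space of matrices with $A_{ef}=0$ whenever $\rho(e,f)\ge t$. In particular, $\mathcal A_0=\{0\}$. Define

$$\epsilon(t)=\min_{A\in\mathcal A_t}\|I-AG\|,\qquad\tau=\min\{t\ge1:\epsilon(t)\le1/2\}.$$

We call $\tau$ the *locality radius*. It depends only on the network and can be computed by semidefinite programming.

*Lemma 3.1:* For all integers $q\ge1$, $\epsilon(q\tau)\le2^{-q}$. Moreover, $\tau\le\min\{D+1,\lceil\sqrt{\kappa/2}\rceil\}$.

### B. Patch Filters

Applying an optimal $A\in\mathcal A_t$ may require long messages. We now construct a substitute that does not.

Root the tree at a feeder, and let each feeder store the data of the line above it. At time $k$ it knows the observations of that line up to time $k-1$. A message crosses one line per step. The lower ends of $e$ and $f$ are at least $\rho(e,f)$ lines apart, so such computations are strictly distributed.

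Fix $t\ge1$. An *anchor* is a feeder whose depth is a multiple of $t$. The lines just below an anchor $a$ have level 1, the next ones have level 2, and so on. Among the lines below $a$, define

- $\mathcal U_a$, the lines of levels $1,\dots,3t$;
- $\mathcal P_a$, the lines of levels $2,\dots,3t-1$;
- $\mathcal C_a$, the lines of levels $t+1,\dots,2t$.

For the root, all three ranges start at level 1. The sets $\mathcal C_a$ partition the lines.

Given square matrices $X,Y$, put

$$T=[KX,\ 0],\qquad S=[WX,\ Y],\tag{5}$$

and suppose that $S$ has full row rank. The *patch filter* $\hat A$ has the block

$$T_{\mathcal C_a}S_{\mathcal P_a}^\top\big(S_{\mathcal P_a}S_{\mathcal P_a}^\top\big)^{-1}\tag{6}$$

in rows $\mathcal C_a$ and columns $\mathcal P_a$, for each $a$. Its other entries are zero.

*Lemma 3.2:* Let $A\in\mathcal A_t$, $E=T-AS$ and $\hat E=T-\hat AS$.

1) For every line $e$, $|\hat E_e|\le|E_e|$. The filter $\hat A$ can be applied to a vector in $6t$ steps.
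2) If $X,Y$ are diagonal, then $\|\hat E\|\le3\|E\|$. In this case each line carries at most three messages in each direction. They contain three scalars each and are sent in different steps.

### C. Distributed Tracking Algorithms

Write $\bar y(s;w)=w^{-1}\sum_{i=1}^wy(s-i)$. This average needs no communication.

**Algorithm 1.** Choose integers $q\ge3$ and $w\ge1$. Let $\hat A$ be the patch filter for $t=q\tau$, $K=X=I$ and $Y=0$. Put $p=6q\tau+2$ and $j_0=\lceil w/p\rceil$. Set $z_j=0$ for $j\le j_0$, and for $j\ge j_0$ update

$$z_{j+1}=z_j+\hat A\big(\bar y(jp;w)-Gz_j\big).$$

The output is $x(k)=z_{\lfloor k/p\rfloor}$.

Forming $Gz_j$ takes two steps with scalar messages. By Lemma 3.2, $z_{j+1}$ is ready at time $(j+1)p$, and no step needs more than three scalars per line and direction.

**Algorithm 2.** Choose $J$ with $2^J\ge D+2$, and put $t_j=2^j$ and $p_j=6t_j$. For $j<J$, let $\hat A_j$ be the patch filter for $t=t_j$, $K=-H$ and the matrices $X_j,Y_j$ given in Section IV. For $k\ge13t_J$, set

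$$k_j=p_j(\lfloor k/p_j\rfloor-1),\qquad\bar y_j=\bar y(k_j;t_j),$$

$$x(k)=G^{-1}\bar y_J+\sum_{j=0}^{J-1}\hat A_j(\bar y_j-\bar y_{j+1}).\tag{7}$$

Before that time the output is zero.

The time $k_{j+1}$ is determined by $k_j$ and precedes it. Thus the input of the $j$th filter is known at time $k_j$, and its output is ready at time $k_j+p_j\le k$. The proof of Lemma 3.2 shows that $G^{-1}$ can be applied in $2(D+1)\le p_J$ steps, with one scalar per line and direction. For diagonal $X_j,Y_j$, the average traffic per line, direction and step is therefore at most $\sum_{j\ge0}9/p_j=3$ scalars.

## IV. CONVERGENCE PROPERTIES

### A. Variation Bounds on the Optimal Flows

Define

$$\psi(w)=\frac1w\Big(\frac{\phi(w)}m+\sum_{i=1}^w\omega(i)\Big),\qquad\Psi=\min_{w\in\{1,2,\dots\}}\psi(w).$$

The minimum exists because $\omega$ is unbounded.

***Theorem 4.1:*** Consider the flow class on any network satisfying Assumption 2.1.

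1) Every strictly distributed algorithm has risk at least $\max\{\Psi,\ \omega(\tau)/2\}$.
2) Run Algorithm 1 with $q\ge3$ and a minimizing $w$. In every scenario, and for $j=\lfloor k/p\rfloor\ge j_0$,

$$\|x(k)-x^*(k)\|\le(1+10\cdot2^{-q})\Psi+3\,\omega(7q\tau)+(3/8)^{j-j_0}\|x^*(j_0p)\|.\tag{8}$$

In particular, Algorithm 1 with $q=3$ has risk at most $130\,\mathcal R_x$. Along any sequence of problems with $\omega(\tau)/\Psi\to0$, we have $\mathcal R_x/\Psi\to1$, and Algorithm 1 attains this limit with $q$ growing slowly.

Thus the minimax error has order $\Psi+\omega(\tau)$. The term $\Psi$ is the exact minimax error of a centralized observer. The term $\omega(\tau)$ is the price of communicating one hop at a time.

*Corollary 4.1:* For every $q\ge3$ and a suitable $w$, Algorithm 1 satisfies

$$\limsup_k\|x(k)-x^*(k)\|\le(1+10\cdot2^{-q})\frac\sigma m+22\,q\tau\,b\bar\delta$$

under Assumption 2.2, and

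$$\limsup_k\|x(k)-x^*(k)\|\le(1+10\cdot2^{-q})\sqrt{\frac{8\,bC_dC_\delta}{3m}}+11\sqrt{q\tau}\;bC_\delta$$

under Assumption 2.3.

*Remark 4.1:* These bounds hold under the hypotheses of (1). In (1), a single parameter controls both averaging and spatial propagation, and stability limits that parameter. Algorithm 1 assigns the two tasks to $w$ and $\hat A$. By Lemma 3.1, its lag is never of larger order than the $\sqrt\kappa$ of [8].

### B. Variation Bounds on the Loads

The load class can be much smaller than the flow class that contains it. An optimal method may then need different averaging times for different load patterns.

Put $\nu(t)=\phi(t)/t$. Let $T_t,S_t$ be given by (5) with $X=\omega(t)I$ and $Y=\nu(t)I$, and define

$$\Omega(t)=\min_{A\in\mathcal A_{t-1}}\|T_t-AS_t\|.\tag{9}$$

***Theorem 4.2:*** Consider the load class on any network satisfying Assumption 2.1. Let $\mathcal R_2$ be the risk of Algorithm 2 with $X_j=\omega(t_j)I$ and $Y_j=\nu(t_j)I$. Then

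$$\sup_{t\ge1}\Omega(t)\le\mathcal R_\ell\le\mathcal R_2\le94\sum_{j<J}\Omega(2^j)+\frac{\nu(2^J)}m.\tag{10}$$

1) Under Assumption 2.2, the choice $J=\lceil\log_2(D+2)\rceil$ gives $\mathcal R_2\le(94J+1)\mathcal R_\ell$.
2) Under Assumption 2.3, $\mathcal R_\ell\ge\frac12\big(\sum_{j\ge0}\Omega(2^j)^2\big)^{1/2}$. If $J$ also satisfies $\nu(2^J)/m\le bC_\delta$, then, for an absolute constant $C$,

$$\mathcal R_2\le C\sqrt{\log(D+2+b/b_0)}\;\mathcal R_\ell.$$

*Remark 4.2:* The logarithmic factors do not depend on the size of the noise or of the load variation. The upper bound in (10) holds for all $k\ge13\cdot2^J$ and any initial load.

### C. Independent Load Increments and Observation Noises

Suppose that $\eta,P,P_d$ are known, as they are in the step size rule of [1, Proposition 4.1]. Subtract $kW\eta$ from $y(k)$ and add $kK\eta$ to the output, where $K=-H$. This reduces the problem to $\eta=0$.

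Now let $T_t,S_t$ be given by (5) with $X=(tP)^{1/2}$ and $Y=(P_d/t)^{1/2}$. Define

$$V_e(t)=\min_{A\in\mathcal A_{t-1}}|(T_t-AS_t)_e|^2,\qquad V_e=\sum_{j\ge0}V_e(2^j).$$

The series converges, since $A=G^{-1}$ is admissible for $t\ge D+2$.

***Theorem 4.3:*** Let Assumptions 2.1 and 2.4 hold, with $P,P_d$ positive definite and $\ell(0)=0$.

1) If the disturbances are Gaussian, every strictly distributed algorithm satisfies, on every line $e$,
$$\liminf_k\mathbb E(x_e(k)-x_e^*(k))^2\ge V_e/6.$$
For other distributions, this holds for every affine strictly distributed algorithm.
2) Run Algorithm 2 after the trend subtraction, with $X_j=(t_jP)^{1/2}$, $Y_j=(P_d/t_j)^{1/2}$ and $J$ sufficiently large. Then, for every line $e$ and all $k\ge13\cdot2^J$,
$$\mathbb E(x_e(k)-x_e^*(k))^2\le324\,V_e.$$

*Remark 4.3:* The root-mean-square errors in the two parts differ by a factor below 45, on all lines at once. Part 1 covers (3) with every step size. The traffic bound of three scalars applies when $P$ and $P_d$ are diagonal.

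## V. CASE STUDY FOR EVALUATION

### A. The Lag of the Gradient Algorithm

The next result shows that the dependence on $\kappa$ belongs to algorithm (3) itself.

*Proposition 5.1:* For every $\mu\in(0,2/L)$, the risk of (3) is at least $\omega(\kappa)/8$ in the flow class. In the load class it is at least $b\,\omega(Lb^2/\|Q\|)/8$.

### B. A Trunk Line With Branching Districts

Fix $N\ge1$. Take a path of $2^N$ trunk feeders, and make each one the root of a complete binary tree of height $N$, called a district. Let $Q=I$ and $R=rI$ with $r=2^{-N}$. Then $n$ has order $4^N$, $D$ has order $2^N$, and every degree is at most four.

*Proposition 5.2:* For this network,

$$\tau\le2N+4,\qquad\tfrac29\,2^N\le\kappa\le9\cdot2^N,\qquad Lb^2\ge2^N/25.$$

Suppose that $\phi(1)\le mb\,\omega(1)$, which includes the noiseless case. The table gives orders of the risk in the load class, in units of $b\bar\delta$ and $bC_\delta$ respectively.

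| Method | Assumption 2.2 | Assumption 2.3 |
|---|---|---|
| Algorithm (3), any stable step size | at least $n^{1/2}$ | at least $n^{1/4}$ |
| Long-step method [8], period of order $\sqrt\kappa$ | at least $n^{1/4}$ | at least $n^{1/8}$ |
| Exact solution by sweeps of the whole tree | at least $n^{1/2}$ | at least $n^{1/4}$ |
| Algorithm 1 with $q=3$ | at most $\log n$ | at most $\sqrt{\log n}$ |

The first row follows from Propositions 5.1 and 5.2. The last row follows from (8) with $\omega$ replaced by $b\omega$, because then $\Psi\le2b\,\omega(1)$.

The methods in the middle rows use data whose age has order $\sqrt\kappa$ and $D$, respectively. An output that ignores the last $p$ samples has worst-case error at least $b\,\omega(p)$. Indeed, it cannot distinguish two opposite load ramps of length $p$ and height $\omega(p)$ along a top singular vector of $H$.

## VI. CONCLUDING REMARKS

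This paper has compared explicit OLTA algorithms with all strictly distributed algorithms on the same radial network. The comparison is tight up to absolute constants for the flow class and for nondegenerate Gaussian i.i.d. disturbances. For the bounded and weakly dependent load classes, logarithmic gaps remain. We do not know whether these gaps can be closed with messages of constant size. Meshed networks, line capacity limits and unknown disturbance levels are not covered.

## APPENDIX

We repeatedly use three consequences of concavity: $\omega$ is subadditive, $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, and $\omega(t)/t$ is nonincreasing. The same facts hold for $\phi$.

### Proof of Lemma 3.1

If $A\in\mathcal A_s$ and $A'\in\mathcal A_t$, then $A+A'-AGA'\in\mathcal A_{s+t}$ and

$$I-(A+A'-AGA')G=(I-AG)(I-A'G).$$

Hence $\epsilon(s+t)\le\epsilon(s)\epsilon(t)$, which gives the first claim.

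Since $G^{-1}\in\mathcal A_{D+1}$, we have $\tau\le D+1$. If $\kappa=1$, then $G$ is a multiple of $I$ and $\tau=1$. Otherwise, let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$. Its rescaling to $[m,L]$ gives a polynomial $A$ in $G$, of degree $t-1$, with

$$\|I-AG\|^{-1}\ge\mathsf T_t\Big(\frac{\kappa+1}{\kappa-1}\Big)\ge1+\frac{2t^2}{\kappa-1}.$$

This $A$ lies in $\mathcal A_t$, and the right side is at least 2 when $t^2\ge\kappa/2$. ∎

### Proof of Lemma 3.2

*Approximation.* The depths of adjacent lines differ by at most one. Hence $\mathcal P_a$ contains every line at distance less than $t$ from $\mathcal C_a$, and $\mathcal U_a$ contains every line equal or adjacent to a line of $\mathcal P_a$. Each line lies in at most three sets $\mathcal U_a$.

Let $\Pi_a$ be the orthogonal projection onto the row space of $S_{\mathcal P_a}$. The rows of $(AS)_{\mathcal C_a}$ lie in that space. By (6),

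$$\hat E_{\mathcal C_a}=T_{\mathcal C_a}(I-\Pi_a)=E_{\mathcal C_a}(I-\Pi_a).$$

This proves $|\hat E_e|\le|E_e|$.

Let $X,Y$ be diagonal. Recall that $W=G$ or $W=-M^\top Q$. A nonzero column of $S_{\mathcal P_a}$ is therefore indexed by a line of $\mathcal U_a$, by the lower end of such a line, or by the root when $a$ is the root. So each coordinate lies in the support of at most three projections, and $\sum_a|\Pi_a\xi|^2\le3|\xi|^2$ for every $\xi$. It follows that

$$|\hat E\xi|\le|E\xi|+\Big(\sum_a|E_{\mathcal C_a}\Pi_a\xi|^2\Big)^{1/2}\le(1+\sqrt3)\|E\|\,|\xi|.$$

*Ranks.* Let $\mathcal B_e$ consist of $e$ and the lines below it. The *cut rank* of a matrix indexed by lines is the largest rank of its blocks $(\mathcal B_e,\mathcal B_e^c)$ and $(\mathcal B_e^c,\mathcal B_e)$, over all $e$. It has the following properties.

- A matrix in $\mathcal A_2$ has cut rank at most one, since only $e$ connects $\mathcal B_e$ to its complement.
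- Passing to a submatrix or adding a diagonal matrix does not increase it.
- It is subadditive under products, since $(ZZ')_{12}=Z_{11}Z'_{12}+Z_{12}Z'_{22}$.
- Inverting a positive definite matrix does not increase it, since $(Z^{-1})_{12}=-Z_{11}^{-1}Z_{12}(Z^{-1})_{22}$.

The block (6) is the product of a submatrix of $KX^2W^\top$ and the inverse of a principal submatrix of $WX^2W^\top+Y^2$. For $K=I$, these two matrices are $X^2G$ and $GX^2G+Y^2$, with cut ranks at most 1 and 2. For $K=-H$, they are $G^{-1}M^\top QX^2QM$ and $M^\top QX^2QM+Y^2$, with cut ranks at most 2 and 1. Thus (6) has cut rank at most 3.

*Messages.* Let $Z$ be supported on $\mathcal U_a\times\mathcal U_a$ and have cut rank at most $s$. To compute $Zv$, send the vectors

$$Z_{\mathcal B_e^c,\mathcal B_e}v_{\mathcal B_e}\ \text{ upward},\qquad Z_{\mathcal B_e,\mathcal B_e^c}v_{\mathcal B_e^c}\ \text{ downward}$$

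along each line $e\in\mathcal U_a$. Each lies in a fixed space of dimension at most $s$, so it is encoded by $s$ scalars.

The upward vector on $e$ is a known linear function of $v_e$ and of the upward vectors on its children. The downward vector is a known linear function of the upward vectors on its siblings and, if its parent $f$ is in $\mathcal U_a$, of $v_f$ and the downward vector on $f$. Finally, $(Zv)_e$ is a known linear function of $v_e$, the downward vector on $e$ and the upward vectors on its children.

A line of level $i$ is used upward in step $3t-i+1$ and downward in step $3t+i$. It has different levels in its different patches, which gives the message count. The same two sweeps apply $G^{-1}$ on the whole tree, with $s=1$ and depth at most $D+1$. For general $X,Y$, relay the entries of $v$ on the same schedule. ∎

### A Lemma for the Lower Bounds

Fix $k$ and finitely many integers $1\le t_j\le k$. Let $T^{(j)},S^{(j)}$ be given by (5) for matrices $X_j,Y_j$. Let $\xi_j=(\xi_j',\xi_j'')$ be centered Gaussian vectors that are independent across $j$. Define the *ramp scenario* by

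$$g_j(s)=\min\{1,(1-(k-s)/t_j)_+\},$$

$$\theta(s)=\sum_jg_j(s)X_j\xi_j',\qquad d(s)=\mathbf 1_{\{s<k\}}\sum_jg_j(s)Y_j\xi_j''.$$

*Lemma A.1:* In this scenario, every strictly distributed algorithm satisfies

$$\mathbb E(x_e(k)-x_e^*(k))^2\ge\sum_j\min_{A\in\mathcal A_{t_j-1}}\mathbb E\big[(T^{(j)}-AS^{(j)})_e\,\xi_j\big]^2.$$

This remains true if every line receives side information independent of the $\xi_j$.

*Proof:* We have $x^*(k)=\sum_jT^{(j)}\xi_j$, and $y(s)=\sum_jg_j(s)S^{(j)}\xi_j$ for $s<k$. Line $e$ can use $y_f(s)$ only if $\rho(e,f)<k-s$, and $g_j(s)\ne0$ only if $k-s<t_j$. Its observations are therefore functions of the variables $(S^{(j)}\xi_j)_f$ with $\rho(e,f)<t_j-1$.

Reveal all these variables to $e$. The least mean-square error is then the conditional variance of $x_e^*(k)$. By independence it is a sum over $j$, and by Gaussianity each term is the least error of a linear estimate. ∎

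We next show that, in either class, every algorithm has

$$\text{risk}\ \ge\ \Omega(t)\qquad\text{for all }t\ge1,\tag{11}$$

where (9) is formed with the matrix $K$ of that class.

The function $\operatorname{Tr}[(T_t-AS_t)\Sigma(T_t-AS_t)^\top]$ is continuous, convex in $A$ and linear in $\Sigma$. The positive semidefinite matrices of trace one form a compact convex set. Under these conditions the minimax theorem [18] permits exchanging the extrema. Hence there is such a matrix $\Sigma_t$ with

$$\min_{A\in\mathcal A_{t-1}}\mathbb E|(T_t-AS_t)\xi|^2=\Omega(t)^2,\qquad\xi\sim N(0,\Sigma_t).\tag{12}$$

Use one ramp of length $t$ with this $\xi$, $X=\omega(t)I$ and $Y=\nu(t)I$. Over $h$ steps, the increments of $\theta$ have norm at most $\omega(t)\min\{1,h/t\}\le\omega(h)$. The noise sums have norm at most $\nu(t)\min\{h,t\}\le\phi(h)$. So (2) holds, and $\theta(0)=0$.

The rows of $A$ can be optimized separately. Summing Lemma A.1 over $e$ therefore gives error at least $\Omega(t)$ at any prescribed time $k\ge t$. This proves (11).

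### Proof of Theorem 4.1

*Lower bound.* For $K=I$, the first block of (9) gives

$$\Omega(\tau)\ge\omega(\tau)\epsilon(\tau-1)\ge\omega(\tau)/2.$$

By (11), it remains to prove the bound $\Psi$. Take a unit vector $v$ with $Gv=mv$, and any $k$ with $\omega(k)\ge\Psi$. Put

$$x^*(s)=\pm\big(\Psi-\omega((k-s)_+)\big)_+v,\qquad d(s)=-\mathbf 1_{\{s<k\}}\,m\,x^*(s).$$

Then $x^*(0)=0$, and subadditivity gives the increment bound in (2).

The sequence $(\Psi-\omega(i))_+$ is nonincreasing. Let $h'\le h$ be the number of positive terms among $i=1,\dots,h$. Any $h$ consecutive noise terms have a sum of norm at most

$$m\sum_{i=1}^{h'}(\Psi-\omega(i))\le\phi(h')\le\phi(h),$$

because $\Psi\le\psi(h')$ when $h'\ge1$. Thus both signs give admissible scenarios. In both, $y(s)=0$ for all $s<k$, while $x^*(k)=\pm\Psi v$. One of them produces error at least $\Psi$, even for a centralized algorithm.

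*Upper bound.* By (2),

$$\|G^{-1}\bar y(jp;w)-x^*(jp)\|\le\psi(w)=\Psi.$$

Put $E=I-\hat AG$. Lemmas 3.1 and 3.2 give $\|E\|\le\gamma:=3\cdot2^{-q}\le3/8$. The update can be written as

$$z_{j+1}-x^*(jp)=E\big(z_j-x^*(jp)\big)+(I-E)\big(G^{-1}\bar y(jp;w)-x^*(jp)\big).$$

Hence $e_j=\|z_j-x^*(jp)\|$ satisfies $e_{j+1}\le\gamma e_j+(1+\gamma)\Psi+\omega(p)$. For $jp\le k<(j+1)p$, the tracking error is at most

$$e_j+\omega(p)\le\frac{1+\gamma}{1-\gamma}\Psi+\frac{2-\gamma}{1-\gamma}\omega(p)+\gamma^{j-j_0}e_{j_0}.$$

The two fractions are at most $1+10\cdot2^{-q}$ and $3$, and $p\le7q\tau$. This proves (8).

When $\theta(0)=0$, we have $e_{j_0}\le\omega(j_0p)$, so the transient vanishes uniformly. For $q=3$ the risk is at most $2.25\Psi+63\,\omega(\tau)\le130\,\mathcal R_x$. For the last assertion, let $q\to\infty$ with $q\,\omega(\tau)/\Psi\to0$. ∎

### Proof of Corollary 4.1

Apply (8) with $\omega$ replaced by $b\omega$. Under Assumption 2.2, $\Psi=\sigma/m+b\bar\delta$.

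For the second case, consider $\phi(h)=C_d\sqrt h$ and $\omega(h)=\Delta\sqrt h$. Comparison with an integral gives

$$\tfrac23\sqrt w\le\frac1w\sum_{i=1}^w\sqrt i\le\tfrac23\sqrt w+1.$$

Use the arithmetic–geometric mean inequality for a lower bound on $\Psi$. Use $w=\max\{1,\lceil3C_d/(2m\Delta)\rceil\}$ for an upper bound. We obtain

$$\sqrt{\frac{8C_d\Delta}{3m}}\le\Psi\le\sqrt{\frac{8C_d\Delta}{3m}}+\frac53\Delta.\tag{13}$$

Take $\Delta=bC_\delta$. The stated constants follow from $q\tau\ge3$. ∎

### Proof of Theorem 4.2

The lower bound in (10) is (11). For the upper bound, define $\bar\theta_j,\bar d_j$ in the same way as $\bar y_j$. Put $\Delta\theta_j=\bar\theta_j-\bar\theta_{j+1}$ and $\Delta d_j=\bar d_j-\bar d_{j+1}$. Since $G^{-1}W=K$, telescoping in (7) gives

$$x^*(k)-x(k)=K(\theta(k)-\bar\theta_0)+\sum_{j<J}\big[(K-\hat A_jW)\Delta\theta_j-\hat A_j\Delta d_j\big]-G^{-1}\bar d_J.\tag{14}$$

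The samples in $\bar\theta_j$ and $\bar d_j$ lie in $(k-13t_j,k]$. Therefore

$$\|\Delta\theta_j\|\le\omega(26t_j)\le26\,\omega(t_j),\qquad\|\Delta d_j\|\le2\nu(t_j).$$

The $j$th bracket in (14) thus equals $(T_{t_j}-\hat A_jS_{t_j})\xi$ for a random vector with $\|\xi\|\le27$. By Lemma 3.2, its norm is at most $81\,\Omega(t_j)$. The first term of (14) has norm at most $13\,b\,\omega(1)=13\,\Omega(1)$, and the last has norm at most $\nu(t_J)/m$. This proves (10).

*Part 1.* By (4) and Theorem 4.1, $\mathcal R_\ell\ge\sigma/m=\nu(2^J)/m$. Each $\Omega(2^j)$ is also at most $\mathcal R_\ell$.

*Part 2.* Superpose independent ramps of lengths $t_j=2^j$, for finitely many $j$, with the covariances $\Sigma_{t_j}$ from (12). Multiply the scenario by $1/2$. We have

$$\sum_{j\ge0}\frac{\min\{h,2^j\}^2}{2^j}\le4h.$$

By independence, the squared norms in (2) are then at most $C_d^2h$ and $C_\delta^2h$. Lemma A.1 and (12) give

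$$\sum_{j\ge0}\Omega(2^j)^2\le4\mathcal R_\ell^2.\tag{15}$$

Set

$$t_-=\Big(\frac{\mathcal R_\ell}{bC_\delta}\Big)^2,\qquad t_+=\max\Big\{D+2,\Big(\frac{C_d}{m\mathcal R_\ell}\Big)^2\Big\}.$$

Since $\mathcal R_\ell\ge\Omega(1)=bC_\delta$, we have $t_-\ge1$. By (4), Theorem 4.1 and (13), $\mathcal R_\ell^2\ge b_0C_dC_\delta/m$. Hence

$$t_+/t_-\le\max\{D+2,(b/b_0)^2\}.$$

For $t\le t_-$, the choice $A=0$ in (9) gives $\Omega(t)\le\mathcal R_\ell\sqrt{t/t_-}$. For $t\ge t_+$, the choice $A=G^{-1}$ gives $\Omega(t)\le\mathcal R_\ell\sqrt{t_+/t}$. The powers of two in these two ranges contribute at most $7\mathcal R_\ell$ to the sum in (10).

There remain $O(\log(D+2+b/b_0))$ powers of two. Bound their contribution by the Cauchy–Schwarz inequality and (15). Finally, $\nu(2^J)/m\le bC_\delta\le\mathcal R_\ell$. ∎

### Proof of Theorem 4.3

Subtracting the known trend is reversible and preserves strict distribution, so we may assume $\eta=0$. We use the following consequence of the row-sum bound on the spectral norm: a Gram matrix with entries bounded in modulus by $c\,2^{-|i-j|/2}$ has norm at most $6c$.

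*Part 1.* Let the disturbances be Gaussian. Take $t_j=2^j\le k$, the matrices $X_j,Y_j$ of the theorem, and standard Gaussian $\xi_j$. The corresponding ramp scenario has

$$\delta(s)=\sum_j\alpha_j(s)P^{1/2}\xi'_j,\qquad d(s)=\sum_j\beta_j(s)P_d^{1/2}\xi''_j,$$

where $\alpha_j(s)=t_j^{-1/2}\mathbf 1_{\{k-t_j<s\le k\}}$ and $0\le\beta_j\le\alpha_j$.

Both families have Gram entries at most $2^{-|i-j|/2}$. Hence $\sum_j\alpha_j\alpha_j^\top\preceq6I$ and $\sum_j\beta_j\beta_j^\top\preceq6I$. Up to time $k$, the i.i.d. scenario therefore has the same law as $6^{-1/2}$ times the ramp scenario plus an independent Gaussian remainder.

Reveal this remainder to every line. Lemma A.1 gives mean-square error at least $\frac16\sum_{2^j\le k}V_e(2^j)$. Now let $k\to\infty$. The mean-square error of an affine algorithm depends only on first and second moments, which proves the other assertion.

*Part 2.* Write

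$$\Delta\theta_j=\sum_s\pi_j(s)\delta(s),\qquad\Delta d_j=\sum_s\pi'_j(s)d(s).$$

Here $|\pi_j|\le1$ and $|\pi_j'|\le1/t_j$, and both sequences vanish outside $(k-26t_j,k]$. So the families $t_j^{-1/2}\pi_j$ and $t_j^{1/2}\pi'_j$ have Gram entries bounded by $26\cdot2^{-|i-j|/2}$. Their Gram matrices have norm at most 156.

Let $(r_j,r_j')$ be row $e$ of $T_{t_j}-\hat A_jS_{t_j}$, split as in (5). By Lemma 3.2, $|r_j|^2+|r_j'|^2\le V_e(t_j)$. Entry $e$ of the sum in (14) has mean zero and variance

$$\sum_s\Big|\sum_jt_j^{-1/2}\pi_j(s)r_j\Big|^2+\sum_s\Big|\sum_jt_j^{1/2}\pi_j'(s)r_j'\Big|^2\le156\,V_e.$$

Entry $e$ of the first term in (14) has variance at most $13(KPK^\top)_{ee}=13V_e(1)$. For the last term, the variance is $2^{-J}(G^{-1}P_dG^{-1})_{ee}$. Since $V_e\ge V_e(1)>0$, this is at most $V_e$ for all $e$ once $J$ is large. The triangle inequality and $\sqrt{156}+\sqrt{13}+1<18$ finish the proof. ∎

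### Proof of Proposition 5.1

Choose a unit vector $\theta_0$ as follows. In the flow class, take an eigenvector of $G$ for $m$. In the load class, take a top right singular vector of $H$. Put $v=K\theta_0$ and $\lambda=v^\top Gv/|v|^2$.

In the flow class, $\lambda=m$ and $|v|=1$. In the load class, $|v|=b$ and $\lambda\le\|Q\|/b^2$, because $G\succeq M^\top QM$ implies $QMG^{-1}M^\top Q\preceq Q$.

Let $t=\lceil L/(4\lambda)\rceil$. Take zero noise, and let $\theta$ rise linearly from $0$ to $\omega(t)\theta_0$ during the $t$ steps ending at $k$. Apart from a vanishing transient, the error of (3) is

$$-\frac{\omega(t)}t\sum_{i=0}^{t-1}(I-\mu G)^iv.$$

For $a\in[0,2]$ and integers $i\ge0$, we have $(1-a)^i\ge1-ia$. Thus, for $i<t$,

$$v^\top(I-\mu G)^iv\ge(1-i\mu\lambda)|v|^2\ge|v|^2/2.$$

The risk is therefore at least $|v|\,\omega(t)/2\ge|v|\,\omega(L/\lambda)/8$. ∎

### Proof of Proposition 5.2

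Let $\zeta$ be the least value of $r|x|^2+|u|^2$ within one district when a unit current is injected at its root. Splitting the current equally among the leaves gives

$$\zeta\le r\sum_{i=1}^N2^{-i}+2^{-N}\le2r.$$

Give trunk lines the block index 1 and district lines the index 2. Let $M_1$ be the incidence matrix of the trunk path. Minimizing over the district flows shows that the Schur complement of $G_{22}$ is

$$\Gamma=rI+\zeta M_1^\top M_1,\qquad\text{so}\qquad rI\preceq\Gamma\preceq9rI.$$

Put $B=[I,\ -G_{12}G_{22}^{-1}]^\top$. Then $B^\top G=[\Gamma,\ 0]$ and $B^\top GB=\Gamma$. Since $G\succeq rI$, we get $\|B\|\le3$. Since $|Bv|\ge|v|$ for all $v$, we also get $r\le m\le9r$. The diagonal entries of $G$ and the degree bound give $2\le L\le9$. This proves the bounds on $\kappa$.

Because $\mathsf T_4(5/4)>8$, there is a cubic polynomial $\chi$ with $\|I-\chi(\Gamma)\Gamma\|\le1/8$. Define

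$$A=\operatorname{diag}(0,G_{22}^{-1})+B\chi(\Gamma)B^\top.$$

Then $I-AG=B(I-\chi(\Gamma)\Gamma)[I,\ 0]$, which has norm at most $3/8$. The matrix $G_{22}$ is block diagonal by district, each column of $B$ reaches distance at most $N$, and $\Gamma$ is tridiagonal. Hence $A\in\mathcal A_{2N+4}$ and $\tau\le2N+4$.

Finally, put a unit load on each feeder of the first district and no load elsewhere. Then $|\ell|^2<2/r$. Let $f$ be the flow on the first trunk line, with a suitable orientation. After the other flows are optimized, twice the cost equals

$$|\ell|^2-2f+(\zeta+r+\zeta')f^2,$$

where $\zeta'\le\zeta$ is the corresponding unit cost for the rest of the network. The optimal $f$ is thus at least $1/(5r)$. It follows that $b^2\ge f^2/|\ell|^2\ge1/(50r)$, and so $Lb^2\ge2^N/25$. ∎

## REFERENCES

[1] S. Xie, M. H. Nazari, L. Y. Wang, G. Yin, and W. Chen, "Impact of stochastic generation/load variations on distributed optimal energy management in DC microgrids for transportation electrification," *IEEE Trans. Intell. Transp. Syst.*, doi: 10.1109/TITS.2021.3067196.

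[2] D. Zhang, L. Y. Wang, J. Jiang, and W. Zhang, "Optimal power management in DC microgrids with applications to dual-source trolleybus systems," *IEEE Trans. Intell. Transp. Syst.*, vol. 19, no. 4, 2018.

[3] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Autom. Control*, vol. 40, no. 8, 1995.

[4] S. Xie *et al.*, "Distributed optimization with Markovian switching targets and stochastic observation noises with applications to DC microgrids," *Sci. China Inf. Sci.*, doi: 10.1007/s11432-022-3582-5.

[5] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *J. Mach. Learn. Res.*, vol. 24, 2023.

[6] S. Sahu, C. J. Hogan, and M. T. Wells, "On the provable suboptimality of momentum SGD in nonstationary stochastic optimization," arXiv:2601.12238, 2026.

[7] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699, 2026.

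[8] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, vol. 189, 2021.

[9] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[10] P. Rebeschini and S. Tatikonda, "Locality in network optimization," arXiv:1509.06246.

[11] R. Brown *et al.*, "On local computation for optimization in multi-agent systems," arXiv:2002.12313.

[12] X.-C. Cai and M. Sarkis, "A restricted additive Schwarz preconditioner for general sparse linear systems," *SIAM J. Sci. Comput.*, vol. 21, 1999.

[13] S. Shin, V. M. Zavala, and M. Anitescu, "Decentralized schemes with overlap for solving graph-structured optimization problems," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

[14] M. J. Grote and T. Huckle, "Parallel preconditioning with sparse approximate inverses," *SIAM J. Sci. Comput.*, vol. 18, 1997.

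[15] G. Bell and A. Dranishnikov, "Asymptotic dimension," *Topology Appl.*, vol. 155, 2008.

[16] N. Govindarajan, S. Chandrasekaran, and P. Dewilde, "Tree quasi-separable matrices: A simultaneous generalization of sequentially and hierarchically semi-separable representations," arXiv:2402.13381, 2024.

[17] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
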